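\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\title[Graph Neural Networks for Nonconvex and Binary Quadratic Programs]{Approximation Power of Graph Neural Networks for Nonconvex and Binary Quadratic Programs}
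\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Message-passing graph neural networks (GNNs) can represent the optimal value of convex quadratic programs, but they fail on nonconvex and integer ones. The standard remedy is a GNN of higher order $k$, which operates on $k$-tuples of nodes. We determine how much this remedy achieves, at every order and without complexity assumptions. For \textit{nonconvex} programs with $N$ variables and constraints and a centrally symmetric feasible set, such as a box, the best factor within which order-$k$ GNNs can estimate the optimal value is $(2+o(1))\ln(N/k)$. For \textit{binary} quadratic programs it is $(1+o(1))\ln(N/k)$. Both formulas hold uniformly over $k\ge2$ as $N/k\to\infty$. Thus order two is asymptotically as good as every order $N^{o(1)}$, order $\sqrt N$ halves the factor, and a constant factor requires linear order. We also show that order $r+2$ determines the exact optimal value of every linearly constrained program whose Hessian has $r$ negative eigenvalues, and that order $\Omega(r)$ is necessary.
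\end{abstract}

\maketitle

\section{Introduction}

\textbf{Quadratic programming (QP)} becomes hard as soon as convexity is lost. Minimizing an indefinite quadratic function over a box is NP-hard, and its binary counterpart contains Max-Cut and the Ising ground state problem. Solvers for such problems rely on bounds for the optimal value, and it is natural to try to learn these bounds.

\paragraph{\textbf{GNNs}} A linearly constrained quadratic program (LCQP) is a weighted graph on its variables and constraints, so a graph neural network can take it as input. Extending results on linear programs \cite{lp}, Chen, Chen, Liu, Wang and Yin \cite{qp} proved that message-passing GNNs can approximate the optimal value of convex LCQPs to any accuracy. They also gave pairs of instances, with a nonconvex objective or with integer variables, that have different optimal values and that no such GNN distinguishes. Among the remedies they propose are higher-order GNNs. A GNN of order $k$ stores features on $k$-tuples of nodes and has the separation power of the $k$-dimensional Weisfeiler--Lehman (WL) test \cite{maron,azizian}.

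\paragraph{\textbf{Approximation power}} A pair of indistinguishable instances rules out exact prediction, but it leaves room for useful estimates. Moreover, each additional order multiplies the memory of a GNN by the number of nodes, so one would like to know what it buys. This leads to the question:
\begin{equation}\label{eq:question}
\begin{aligned}
&\textit{Within what factor can a GNN of order $k$ estimate}\\
&\textit{the optimal value of a nonconvex or binary QP?}
\end{aligned}
\end{equation}

The closest upper bounds come from semidefinite programming (SDP), which order-two GNNs can express \cite{qian}; see also \cite{dawarwang}. The SDP relaxation loses a factor $O(\log N)$ on the problems considered here \cite{nrt,megretski,cw}, with leading term $2\ln N$ for symmetric linear constraints \cite{nrt}. A logarithmic loss is unavoidable for this relaxation \cite{ammn}. For binary programs, the upper bound was recently sharpened to $\ln N-\ln\ln N+O(1)$ \cite{groth}. These results concern one relaxation and do not say what higher orders add.

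In the other direction, approximating binary QP within $(\log N)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions \cite{mz}, improving on \cite{abhks}. Computational hardness does not answer \eqref{eq:question}, because the GNNs of \cite{qp} may use arbitrary continuous functions. Indeed, they can represent the optimal values of generic mixed-integer programs. Unconditional inapproximability for the WL hierarchy was initiated by Atserias and Dawar \cite{ad}, who obtained constant gaps for MAX 3XOR, MAX 3SAT and vertex cover; see also \cite{tf}.

\paragraph{\textbf{Contributions}} We answer \eqref{eq:question} for every order, including the leading constant when $k\ge 2$. Here $N$ is the number of variables and constraints.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & message passing & order $k\ge2$, $N/k\to\infty$\\
\midrule
LCQPs with a centrally symmetric feasible set & $\infty$ \cite{qp} & $(2+o(1))\ln(N/k)$\\
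binary QPs & $\Theta(N)$ & $(1+o(1))\ln(N/k)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item (Upper bounds). We extend the averaging argument of \cite{qp} to indefinite objectives. Each order beyond the second removes one direction of nonconvexity, and the remaining directions can be rounded at a smaller loss. For $k=2$ this recovers the SDP factors to leading order. For $k=N^{\Omega(1)}$ it improves on them.
\item (Lower bounds). We construct indistinguishable pairs of box-constrained programs, and of binary programs, that match these bounds. They apply to GNNs of any depth and width.
\item (Exact representation). With $r$ negative eigenvalues and $|I|$ integer variables, order $r+|I|+2$ determines the optimal value under arbitrary linear constraints. Linear growth in $r$ is necessary.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

We consider LCQPs in the format of \cite{qp}:
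\begin{equation}\label{eq:LCQP}
\min_{x\in\bR^n}~~\tfrac12x^\top Qx+c^\top x,\quad\textup{s.t.}~~Ax\circ b,\ l\le x\le u,
\end{equation}
where $Q$ is symmetric, $A\in\bR^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$, and the bounds may be infinite. An MI-LCQP also requires $x_j\in\mathbb Z$ for $j$ in a set $I$.

\paragraph{\textbf{Graph representation}} The graph $G$ of \eqref{eq:LCQP} has constraint nodes $V$ and variable nodes $W$. We put $\Omega=V\sqcup W$ and $N=m+n$. The entries of $A$ and $Q$ are edge weights on $V\times W$ and $W\times W$. The attributes of a node are its type and the data $(b_i,\circ_i)$ or $(c_j,l_j,u_j)$, with an integrality flag for MI-LCQPs. We identify a program with its graph. The space of programs has the topology of its data, in which $\pm\infty$ are isolated points.

\paragraph{\textbf{Basic concepts}} It is convenient to change signs and maximize. Let
\[
H=-\tfrac12Q,\qquad \gain_G(x)=x^\top Hx-c^\top x,\qquad \val(G)=\sup\{\gain_G(x):x\textup{ feasible}\}.
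\]
Thus $-\val$ is the optimal objective mapping $\Phi_{\textup{obj}}$ of \cite{qp}.

\begin{definition}[Problem classes]
An LCQP is \emph{centered} if its feasible set is nonempty, bounded, and symmetric about the origin. We write $\calC_N$ for the centered LCQPs with $m+n=N$. We write $\calB_N\subset\calC_N$ for the programs with $m=0$, feasible set $[-1,1]^N$, and $Q_{jj}=0$ for all $j$, and call them \emph{binary QPs}.
\end{definition}

A QP over a bounded box is centered after a translation, and $\val\ge0$ is then the improvement of the optimum over the center. On $\calB_N$ the gain is affine in each variable, so $\val$ is unchanged if we impose integrality or restrict $x$ to $\{\pm1\}^N$. Every unconstrained quadratic problem in binary variables has this form up to an additive constant, and $\val$ is its improvement over a uniformly random assignment.

\paragraph{\textbf{Higher-order GNNs}} Let $k\ge2$. The \emph{type} $\mathrm{tp}(v)$ of $v\in\Omega^k$ records which entries of $v$ coincide, their attributes, and the weights between them. Let $v[j\leftarrow z]$ be $v$ with its $j$-th entry replaced by $z$. A GNN of order $k$ (a $k$-FGNN \cite{maron,azizian}) sets $h^0(v)=f_0(\mathrm{tp}(v))$ and applies finitely many layers
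\[
h^{t}(v)=f_t\Big(h^{t-1}(v),\sum_{z\in\Omega}g_t\big(h^{t-1}(v[1\leftarrow z]),\dots,h^{t-1}(v[k\leftarrow z])\big)\Big).
\]
Its output is a real function of the sum of the last features over $\Omega^k$. All these maps are arbitrary continuous functions. We denote this class by $\calF_k$.

The $k$-WL test is the same recursion with multisets in place of sums and injective hash functions in place of $f_t,g_t$. Its features are called \emph{colors}. We write $G\sim_kG'$ if the two graphs have the same multiset of colors in every round. This holds if and only if $F(G)=F(G')$ for all $F\in\calF_k$ \cite{maron,azizian}. We write $G\sim_1G'$ if no message-passing GNN of \cite{qp} distinguishes them.

\begin{definition}[Approximation factor]
For $\calP\subset\calC_N$, let $\alpha_k(\calP)$ be the least $\alpha\ge1$ such that $\val(G')\le\alpha\val(G)$ for all $G\sim_kG'$ in $\calP$. If there is no such $\alpha$, let $\alpha_k(\calP)=\infty$.
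\end{definition}

This number is the best guarantee a GNN can have, in the distributional sense of \cite{qp}.

\begin{proposition}\label{prop:meaning}
Let $k\ge2$, let $\calP$ be $\calC_N$ or $\calB_N$, and let $1\le\alpha<\infty$. Then $\alpha\ge\alpha_k(\calP)$ if and only if, for every Borel probability measure $\bP$ on $\calP$ and all $\epsilon,\delta>0$, there exists $F\in\calF_k$ with
\[
\bP\big[\val(G)\le F(G)\le\alpha\val(G)+\delta\big]>1-\epsilon.
\]
\end{proposition}

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below are absolute.

\section{Optimal approximation for nonconvex LCQPs}\label{sec:lcqp}

Our first main theorem determines the approximation factor for centered programs.

\begin{theorem}\label{thm:centered}
There are absolute constants $C$ and $L_0$ such that, whenever $k\ge2$ and $L=\ln(N/k)\ge L_0$,
\[
2L-CL^{2/3}\ \le\ \alpha_k(\calC_N)\ \le\ 2L+C\ln L.
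\]
The lower bound already holds for programs with $c=0$ and feasible set $[-1,1]^N$. Moreover, $\alpha_k(\calC_N)=\Theta(\ln(2N/k))$ for all $2\le k\le N$.
\end{theorem}

For message-passing GNNs the factor is infinite: the nonconvex counterexample of \cite{qp} consists of two box-constrained programs with values $0$ and $1$. Passing to order two therefore makes a qualitative difference. Further progress is slow, since order $N^\theta$ reduces the factor only by the fraction $\theta$.

Much less is needed when the nonconvexity has low dimension, and then no symmetry of the feasible set is required.

\begin{theorem}\label{thm:inertia}
Let $G'$ be an MI-LCQP with integer set $I$ whose Hessian has $r$ negative eigenvalues, counted with multiplicity. If $k\ge r+|I|+2$ and $G\sim_kG'$, then $\val(G)=\val(G')$ in $\bR\cup\{\pm\infty\}$. Conversely, for every $k\ge2$ there are box-constrained LCQPs $G\sim_kG'$ with $O(k)$ negative eigenvalues and different optimal values.
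\end{theorem}

The proofs are in Appendices~\ref{sec:upper} and~\ref{sec:lower}. We outline them here.

\paragraph{\textbf{The upper bound}} In the convex case, one averages a feasible point over the color classes. The result is feasible, is no worse, and transfers to every indistinguishable program \cite{gkms,qp}. For an indefinite objective, averaging can destroy the gain. However, the $k$-WL test can mark $k-2$ nodes, and suitable marks protect a subspace of dimension $k-2$ from averaging. The use of a few vertices to pin down an eigenspace goes back to isomorphism testing \cite{bgm}.

We protect the most profitable directions. The gain that is still lost is then bounded by the mean of a Gaussian quadratic form of effective rank at least $k-1$. Such a form keeps most of its mean under conditioning on any event of probability $e^{-o(k)}$. So we can condition on satisfying all constraints even if each of them fails with probability nearly $k/N$, instead of $1/N$. This lowers the squared Gaussian threshold from $2\ln N$ to about $2\ln(N/k)$.

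\paragraph{\textbf{The lower bound}} We use blocks of variables $\mu$ with gain $\|\mu\|_2^2$, and enforce $|\langle s,\mu\rangle|\le1$ for about $e^T$ random sign vectors $s$. A coordinate vector passes these tests and has gain $1$. A vector without large entries passes only if its gain is at most about $1/(2T)$. We couple $k\,T^{O(1)}$ blocks through a system of parity equations. With zero right-hand sides, all blocks can be coordinate vectors. With random right-hand sides, almost no block can have a large entry. The $k$-WL test cannot tell the two systems apart, and $N\approx ke^T$.

The parity construction follows \cite{cfi,ad}, with the random Hadamard constraints and the expansion argument used for Lasserre lower bounds \cite{schoenebeck,tulsiani}. Sign tests that separate coordinate vectors from spread vectors appear in \cite{abhks}. Sampling the tests lets us make the blocks long enough for a sharp Gaussian tail without increasing the exponent of $N$.

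\paragraph{\textbf{A counterexample without symmetry}} In Theorem~\ref{thm:centered} it would not suffice to assume that the origin is feasible.

\begin{proposition}\label{prop:noncentered}
For every $k\ge2$ there are LCQPs $G\sim_kG'$ with $N=O(k)$, whose feasible sets are bounded and contain the origin, such that $\val(G)=0<\val(G')$.
\end{proposition}

\section{The capacity of GNNs for binary QPs}\label{sec:binary}

\subsection{Message-passing GNNs lose a linear factor}

\begin{proposition}\label{prop:mp}
For $N\ge4$, we have $\lfloor N/2\rfloor-1\le\alpha_1(\calB_N)\le N+1$.
\end{proposition}

\paragraph{\textbf{An illustrative example}} Let $N=2r$ and $c=0$. Let $Q$ be the adjacency matrix of two disjoint copies of $K_r$, and let $Q'$ be that of $K_{r,r}$ minus a perfect matching. Both graphs are $(r-1)$-regular, so message passing gives all their nodes the same features. The first program has value at most $r$, because a clique contributes $\frac12\big(r-(\sum_jx_j)^2\big)$. The second has value $r(r-1)$. Thus, up to a constant, message passing can do no better than add up the absolute values of the coefficients.

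\subsection{Higher-order GNNs lose a logarithmic factor}

Our second main theorem shows that binary QPs are easier than general box-constrained QPs by a factor of exactly two.

\begin{theorem}\label{thm:binary}
There are absolute constants $C$ and $L_0$ such that, whenever $k\ge2$ and $L=\ln(N/k)\ge L_0$,
\[
L-CL^{2/3}\ \le\ \alpha_k(\calB_N)\ \le\ L+C\ln L.
\]
Moreover, $\alpha_k(\calB_N)=\Theta(\ln(2N/k))$ for all $2\le k\le N$.
\end{theorem}

The proof is in Appendix~\ref{sec:pf-binary}. For the upper bound, we penalize violations of the box softly and clip the coordinates that remain outside. Log-concavity forces the clipping errors to have a small covariance matrix, and a zero-diagonal objective is insensitive to such errors. This allows each coordinate to fail with probability nearly $\sqrt{k/N}$, which halves the factor. For the lower bound, we simulate each continuous variable by an average of about $e^T$ binary ones, so that $N\approx ke^{2T}$.

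\subsection{Discussion}

The lower bounds apply to every architecture whose separation power is at most that of the $k$-WL test. They also apply to solution prediction. If a network predicts each coordinate from the WL colors, its predictions on our two programs have the same gain, and one is feasible exactly when the other is. A feasible prediction on the better program is therefore no better than the optimum of the worse one.

The upper bounds concern optimal values and, like the results of \cite{qp}, do not bound the size of the network. The lower bounds are worst-case statements about highly symmetric programs, and they do not cover networks with random node features.

\section{Conclusions and future directions}

The worst-case accuracy of order-$k$ GNNs on centered nonconvex LCQPs and on binary QPs is governed by the ratio $N/k$. The optimal factors are asymptotically $2\ln(N/k)$ and $\ln(N/k)$. Among fixed orders, only the step from message passing to order two changes the leading term, and further orders pay off when the Hessian has few negative eigenvalues. It remains open to find the optimal factor as a joint function of $N$, $k$ and the number of negative eigenvalues. Another question is the analogous trade-off for arbitrary polytopes, where Proposition~\ref{prop:noncentered} suggests measuring the error relative to the range of the objective.

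\appendix

\section{Proofs for Section~\ref{sec:pre}}

\begin{proof}[Proof of Proposition~\ref{prop:meaning}]
If $\alpha<\alpha_k(\calP)$, there are $G\sim_kG'$ and $\delta>0$ with $\val(G')>\alpha\val(G)+\delta$. Every $F\in\calF_k$ fails on one of them, so the uniform distribution on this pair violates the stated property.

Let $\alpha\ge\alpha_k(\calP)$. The set $\calP$ and the function $\val$ are semialgebraic once the discrete data are fixed, hence Borel. By Lusin's theorem, $\val$ is continuous on a nonempty compact set $\calK\subset\calP$ with $\bP[\calK]>1-\epsilon$. The set of pairs $(G,G')\in\calK^2$ with $\val(G')\ge\alpha\val(G)+\delta$ is compact, and each of its pairs is separated by some GNN. GNNs are continuous, so finitely many suffice. Running them in parallel and rescaling, we get a vector-valued GNN $\vec F$ with $\|\vec F(G)-\vec F(G')\|\ge\max_{\calK}\val$ on all these pairs. Put
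\[
F(G)=\max_{G'\in\calK}\big(\val(G')-\|\vec F(G)-\vec F(G')\|\big).
\]
This is a continuous function of $\vec F(G)$, so $F\in\calF_k$. For $G\in\calK$, the choice $G'=G$ gives $F(G)\ge\val(G)$. Each term of the maximum is either at most $0$ or less than $\alpha\val(G)+\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:lcqp}: upper bounds}\label{sec:upper}

We pad vectors and matrices with zeros, so that $x,c\in\bR^\Omega$ and $A,H\in\bR^{\Omega\times\Omega}$. For $F\subset\Omega$, let $\Id_F$ be the coordinate projector onto $F$. Data of $G'$ carry a prime.

\subsection{Averaging with marked nodes}

We use three standard facts on the WL test. For the first two see \cite{coherent}.

\begin{enumerate}
\item[(W1)] The indicator matrices of the stable $2$-WL color classes of $G$ span a real matrix algebra $\calA(G)$. It is closed under transposition and contains $A$, $H$, $\Id_V$ and $\Id_W$. The diagonal classes partition $\Omega$ into \emph{fibers}, on which the attributes are constant. Every $M\in\calA(G)$ has a constant diagonal on each fiber, and maps fiber-constant vectors to fiber-constant vectors.
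\item[(W2)] If $G\sim_2G'$, matching equal colors gives an algebra isomorphism $\iota:\calA(G')\to\calA(G)$ that commutes with transposition and sends $A',H'$ to $A,H$. Matched fibers have equal sizes and attributes. The matrices $M$ and $\iota(M)$ have equal diagonal entries on matched fibers, and equal row sums in matched blocks.
\item[(W3)] If $G\sim_kG'$ and at most $k-2$ nodes of $G'$ receive distinct marks as additional attributes, then nodes of $G$ can be marked so that the marked graphs are $\sim_2$-equivalent.
\end{enumerate}

Fact (W3) follows from the characterization of $\sim_k$ by the bijective $(k+1)$-pebble game \cite{cfi,hella}, by leaving pebbles on the marked nodes. Any function of a symmetric $M\in\calA(G)$, defined through its eigenvalues, is a polynomial in $M$ and so lies in $\calA(G)$. Since $\iota$ preserves traces of powers, it preserves the eigenvalues of symmetric matrices, with multiplicities.

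\begin{lemma}\label{lem:average}
Let $G\sim_kG'$ be MI-LCQPs. Let $R_0\in\calA(G')$ be symmetric of rank at most $k-2$, and suppose that its range contains the coordinate vectors of all integer variables. Then there is an orthogonal projector $P$ that commutes with $\calA(G')$, satisfies $R_0P=R_0$, and has the following property. For every $x$ feasible for $G'$,
\[
\gain_{G'}(x)\le\val(G)+y^\top H'y,\qquad\text{where } y=x-Px.
\]
\end{lemma}

\begin{proof}
Mark at most $k-2$ nodes of $G'$ whose columns span the range of $R_0$, and mark $G$ as in (W3). Let $P$ average over the fibers of the marked graph $G'$. The algebra of the marked graph contains $\calA(G')$. By (W1), every $M\in\calA(G')$ and its transpose preserve the range of $P$, so $M$ commutes with $P$.

A marked node $j$ is a fiber by itself, so its coordinate vector $e_j$ satisfies $PR_0e_j=R_0Pe_j=R_0e_j$. Hence $PR_0=R_0=R_0P$. In particular, $Px$ and $x$ agree on the integer variables. The point $Px$ is feasible, because $A'Px=PA'x$ and the bounds, right-hand sides and constraint types are constant on fibers. Since $Pc'=c'$ and $P$ commutes with $H'$,
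\[
\gain_{G'}(x)=\gain_{G'}(Px)+y^\top H'y.
\]
Copy the values of $Px$ to the matched fibers of $G$. By (W2) for the marked graphs, this gives a feasible point of $G$ with the same gain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inertia}]
Let $E$ be the spectral projector of $H'$ for its $r$ positive eigenvalues. Apply Lemma~\ref{lem:average} with $R_0=E+\Id_I$. Both summands are positive semidefinite, so the range of $R_0$ is the sum of their ranges. From $R_0y=0$ we get $Ey=0$ and $y^\top H'y\le0$. Thus $\val(G')\le\val(G)$. By (W2), $G$ has the same $r$ and $|I|$, so the reverse inequality also holds. The converse statement follows from the lower bound in Theorem~\ref{thm:centered}, with $N/k$ a large constant.
\end{proof}

\subsection{Reduction to a capped trace}

Let $G$ be centered. Put $B=A+\Id_W$, $\beta_i=|b_i|$ for $i\in V$, and $\beta_j=\min(-l_j,u_j)$ for $j\in W$. The feasible set contains $0$ and is symmetric, so it equals
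\[
\{x\in\bR^W:\ |(Bx)_i|\le\beta_i\text{ for all }i\in\Omega\}.
\]
Call $Y\in\bR^{\Omega\times\Omega}$ \emph{admissible} for $G$ if $\Id_VY=0$ and the $i$-th row of $BY$ has Euclidean norm at most $\beta_i$ for every $i$. Admissibility is preserved under right multiplication by a matrix of operator norm at most one.

For a symmetric matrix $Z$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and for $1\le\ell\le N$, define
\begin{equation}\label{eq:cap}
\tau=\max(\lambda_\ell,0),\qquad\varphi(s)=\min(\max(s,0),\tau),\qquad\Lambda_\ell(Z)=\tr\varphi(Z).
\end{equation}
Note that $\Lambda_\ell(Z)\ge\ell\tau$ and $\Lambda_\ell(Z)\ge\sum_{i\ge\ell}\lambda_i$.

\begin{lemma}\label{lem:reduce}
If $G\sim_kG'$ are centered and $2\le k\le N$, then
\[
\val(G')\le\val(G)+\sup\{\Lambda_{k-1}(Y^\top HY):\ Y\textup{ admissible for }G\}.
\]
\end{lemma}

\begin{proof}
Let $x$ be feasible for $G'$. Let $X$ be the orthogonal projection of $xx^\top$ onto $\calA(G')$ in the Frobenius inner product. Then $X$ is symmetric and
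\begin{equation}\label{eq:moment}
\tr(MX)=x^\top Mx\qquad\text{for all }M\in\calA(G').
\end{equation}
Taking for $M$ the projector onto the negative eigenspaces of $X$ shows that $X\succeq0$. Taking the projector onto $\ker X$ shows that $x$ lies in the range of $X$. Taking $M=\Id_V$ gives $\Id_VX^{1/2}=0$. On a fiber $F$, the diagonal of $B'XB'^\top$ is constant and has sum $\|\Id_FB'x\|^2$. Since $\beta'$ is also constant on $F$, the matrix $X^{1/2}$ is admissible for $G'$. By (W2), $Y=\iota(X^{1/2})$ is admissible for $G$, and $Y^\top HY$ has the same eigenvalues as
\[
Z=X^{1/2}H'X^{1/2}.
\]

Define $\tau$ and $\varphi$ by \eqref{eq:cap} with $\ell=k-1$. Let $E$ be the spectral projector of $Z$ for the eigenvalues greater than $\tau$. Its rank is at most $k-2$. With $X^{-1/2}$ denoting the pseudoinverse of $X^{1/2}$, put
\[
R_0=X^{-1/2}EX^{-1/2},\qquad R=X^{-1/2}\varphi(Z)X^{-1/2}.
\]
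Both are positive semidefinite elements of $\calA(G')$. Apply Lemma~\ref{lem:average} to $R_0$. The vector $y=x-Px$ lies in the range of $X$, because $P$ commutes with $X$. So $y=X^{1/2}z$ for $z=X^{-1/2}y$, and $R_0y=0$ gives $Ez=0$. Therefore
\[
y^\top H'y=z^\top Zz\le z^\top\varphi(Z)z=y^\top Ry\le x^\top Rx=\tr(RX)\le\Lambda_{k-1}(Z).
\]
The second inequality holds because $P$ commutes with $R\succeq0$, and the equality after it is \eqref{eq:moment}. Hence $\gain_{G'}(x)\le\val(G)+\Lambda_{k-1}(Y^\top HY)$.
\end{proof}

\subsection{Gaussian rounding}

Let $\gamma$ be the standard Gaussian measure on $\bR^\Omega$. The Khatri--\v Sid\'ak inequality \cite{khatri,sidak} states that $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$ for every symmetric convex set $K$ and every slab $S=\{\xi:|\langle a,\xi\rangle|\le t\}$. We also use that a standard normal variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$.

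\begin{lemma}\label{lem:tilt}
Let $0\preceq Z\preceq\tau\,\Id$ with $\tau>0$, and let $\nu$ be a probability measure with $d\nu/d\gamma\le e^\kappa$. Then $\bE_\nu[\xi^\top Z\xi]\ge(1-\epsilon)\tr Z-\tau\kappa/\epsilon$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $s=\epsilon/\tau$. By Jensen's inequality and $\ln(1+a)\ge a-a^2/2$ for $a\ge0$,
\[
-s\,\bE_\nu[\xi^\top Z\xi]\le\kappa+\ln\bE_\gamma e^{-s\xi^\top Z\xi}=\kappa-\frac12\sum_i\ln(1+2s\lambda_i)\le\kappa-s(1-s\tau)\tr Z.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $Y$ be admissible for $G\in\calC_N$, let $1\le\ell\le N$, and let $0<\epsilon<1/2$. Then
\[
\Lambda_\ell(Y^\top HY)\le\frac{2}{1-2\epsilon}\ln\Big(\frac{2N}{\epsilon^2\ell}\Big)\val(G).
\]
In particular, $\Lambda_\ell(Y^\top HY)\le4\ln(32N/\ell)\val(G)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\Lambda_\ell(Y^\top HY)$, with $\tau,\varphi$ as in \eqref{eq:cap}. We may assume $\tau>0$, since otherwise $\Lambda=0$. Let $\psi(s)=\sqrt{\varphi(s)/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Replace $Y$ by $Y\psi(Y^\top HY)$. The new matrix is admissible, and $Z=Y^\top HY$ now satisfies
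\begin{equation}\label{eq:flat}
0\preceq Z\preceq\tau\,\Id,\qquad\tr Z=\Lambda\ge\ell\tau.
\end{equation}
Let $p=\epsilon^2\ell/(2N)$ and $t^2=2\ln(1/p)$. The set $K$ of $\xi$ for which $Y\xi/t$ is feasible is an intersection of $N$ slabs, each of measure at least $1-p$. Hence $\gamma(K)\ge(1-p)^N\ge e^{-2Np}=e^{-\epsilon^2\ell}$. Let $\nu$ be $\gamma$ conditioned on $K$. This measure is symmetric, so the linear part of the gain has mean zero. Lemma~\ref{lem:tilt} gives
\[
t^2\val(G)\ge\bE_\nu[\xi^\top Z\xi]\ge(1-\epsilon)\Lambda-\epsilon\ell\tau\ge(1-2\epsilon)\Lambda.
\]
The last assertion is the case $\epsilon=1/4$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:centered}]
Combine Lemmas~\ref{lem:reduce} and~\ref{lem:round} with $\ell=k-1\ge k/2$. The choice $\epsilon=1/L$ gives $\alpha_k(\calC_N)\le2L+O(\ln L)$. The choice $\epsilon=1/4$ gives $\alpha_k(\calC_N)\le1+4\ln(64N/k)$ for all $2\le k\le N$.
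\end{proof}

\section{Proofs for Section~\ref{sec:lcqp}: lower bounds}\label{sec:lower}

Throughout, $T$ is a real number larger than a suitable absolute constant. Let $q=2^d$ satisfy $T^{12}\le q<2T^{12}$, and let $\Gamma=\bF_2^d$. For $w\in\Gamma$ and $\mu\in\bR^\Gamma$, put $\chi_w(a)=(-1)^{w\cdot a}$ and $\hat\mu(w)=\langle\chi_w,\mu\rangle$, so that $\mu=q^{-1}\sum_w\hat\mu(w)\chi_w$.

\subsection{Sign tests}

\begin{lemma}\label{lem:tests}
There is a set $S\subset\{\pm1\}^\Gamma$ with $|S|\le q^4e^T$ that contains every $\chi_w$, is closed under translations of $\Gamma$, and has the following property. If $|\langle s,\mu\rangle|\le1$ for all $s\in S$, then $\|\mu\|_2\le2$. If also $\|\mu\|_\infty\le T^{-2}$, then
\[
\|\mu\|_2^2\le\frac{1+O(T^{-1/3})}{2T}.
\]
\end{lemma}

\begin{proof}
By the Sauer--Shelah lemma, half-spaces cut out at most $(2^q+1)^{q+1}\le2^{(q+1)^2}$ subsets of $\{\pm1\}^\Gamma$. A uniform sample of $\lceil(q+1)^2e^T\rceil$ points misses a given subset of density at least $e^{-T}$ with probability at most $e^{-(q+1)^2}$. So some sample meets all half-spaces of that density. Add the characters and close under translations to obtain $S$. If $\mu$ passes all tests in $S$, then for a uniform sign vector $s$,
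\begin{equation}\label{eq:tail}
\bP[\langle s,\mu\rangle>1]<e^{-T}.
\end{equation}
If $\|\mu\|_2\ge2$, the Paley--Zygmund inequality and $\bE\langle s,\mu\rangle^4\le3\|\mu\|_2^4$ bound this probability below by $3/32$. This proves the first claim.

For the second, we may assume $\|\mu\|_2^2\ge1/(2T)$. Scale $\mu$ down, if necessary, so that its squared norm becomes $\rho=\min(\|\mu\|_2^2,1/T)$. This preserves \eqref{eq:tail}. Let $\eta=T^{-1/3}$, and draw independent signs with means $m_a=(1+\eta)\mu(a)/\rho$. Note that $|m_a|\le4/T$. Under this law, $\langle s,\mu\rangle$ has mean $1+\eta$ and variance at most $1/T$. By Chebyshev's inequality, it exceeds $1$ with probability at least $1-\eta$. The relative entropy of this law with respect to the uniform one is at most
\[
\sum_a\frac{m_a^2(1+m_a^2)}2\le\frac{(1+\eta)^3}{2\rho}.
\]
By \eqref{eq:tail} and the data processing inequality, it is at least $(1-\eta)T-\ln2$. Hence $\rho\le(1+O(\eta))/(2T)<1/T$. In particular no scaling took place, and the claim follows.
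\end{proof}

\subsection{A random parity system}

Put $K=8(k+1)$, $D=Kq^{14}$ and $M=q^2D$. The elements $i\in[M]$ are called \emph{blocks}, and the pairs $(i,w)$ with $w\in\Gamma\setminus\{0\}$ are called \emph{slots}. Given maps $\pi_w:[M]\to[D]$, we put $(i,w)$ and $(i',w)$ in the same \emph{class} when $\pi_w(i)=\pi_w(i')$. There are at most $qD$ classes, and a class contains at most one slot of each block. We write $[i,w]$ for the class of $(i,w)$.

\begin{lemma}\label{lem:system}
There are maps $\pi_w$ and bits $\sigma_{i,w}\in\bF_2$ with the following properties.
\begin{enumerate}
\item[(a)] Every set $U$ of at most $K$ blocks satisfies $\sum_{w\ne0}(|U|-|\pi_w(U)|)\le\frac54|U|$.
\item[(b)] For every assignment $\xi$ of numbers in $[-1,1]$ to the classes, the quantities
\[
m_i(\xi)=\Big\|\frac1q\sum_{w\ne0}(-1)^{\sigma_{i,w}}\xi_{[i,w]}\,\chi_w\Big\|_\infty
\]
have average at most $q^{-1/3}$ over $i\in[M]$.
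\end{enumerate}
\end{lemma}

\begin{proof}
Choose the maps uniformly and independently. Fix $U$ of size $j\le K$ and expose its fewer than $qj$ values $\pi_w(i)$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $j/D$. With $j'=\lceil5j/4\rceil$, the probability that $U$ violates (a) is at most $\binom{qj}{j'}(j/D)^{j'}\le(eqj/D)^{5j/4}$. There are at most $(eq^2D/j)^j$ such sets. So (a) fails with probability at most
\[
\sum_{j=1}^K\big(e^{9/4}q^{13/4}(j/D)^{1/4}\big)^j\le\sum_{j\ge1}\big(e^{9/4}q^{-1/4}\big)^j<1.
\]

Fix maps satisfying (a), and choose the bits uniformly. By convexity it suffices to check (b) for the at most $2^{qD}$ sign assignments $\xi$. For each of them, the $m_i(\xi)$ are independent and lie in $[0,1]$. Each is a maximum of $2q$ Rademacher sums of variance at most $1/q$, so its mean is at most $\sqrt{2\ln(2q)/q}\le q^{-1/3}/2$. By Hoeffding's inequality, the average exceeds $q^{-1/3}$ with probability at most $\exp(-q^{4/3}D/2)<2^{-qD}$.
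\end{proof}

\subsection{The two programs}

The program $G^\sigma$ has variables $\mu_i(a)$ and $y_i(s)$ for $i\in[M]$, $a\in\Gamma$ and $s\in S$. They range over $[-1,1]$, and there are no other constraints. Let $\zeta_{i,w}=(-1)^{\sigma_{i,w}}\hat\mu_i(w)$, and let $\bar\zeta_{[i,w]}$ be the mean of $\zeta$ over the class $[i,w]$. The gain is the quadratic form
\begin{equation}\label{eq:program}
\begin{aligned}
\gain(\mu,y)&=\frac1M\sum_{i=1}^M\big(\|\mu_i\|_2^2-q^3\pen_i\big),\\
\pen_i&=\sum_{s\in S}\big(y_i(s)-\langle s,\mu_i\rangle\big)^2+\sum_{w\ne0}\big(\zeta_{i,w}-\bar\zeta_{[i,w]}\big)^2.
\end{aligned}
\end{equation}
The program $G^0$ is defined in the same way with all bits equal to zero. Both have $M(q+|S|)\le k\,T^{O(1)}e^T$ variables.

\begin{lemma}\label{lem:gap}
We have $\val(G^0)\ge1$ and $\val(G^\sigma)\le(1+O(T^{-1/3}))/(2T)$.
\end{lemma}

\begin{proof}
In $G^0$, let every $\mu_i$ be the indicator of $0\in\Gamma$ and let $y_i(s)=s(0)$. All penalties vanish and the gain is $1$.

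Now take any feasible point of $G^\sigma$, and let $\xi$ be $\bar\zeta$ clipped to $[-1,1]$. A block with $\pen_i>q^{-2}$ contributes negatively, since $\|\mu_i\|_2^2\le q$. Consider a block with $\pen_i\le q^{-2}$. Then $\mu_i/(1+1/q)$ passes all tests in $S$. It follows that $\|\mu_i\|_2^2\le5$ and that $|\hat\mu_i(w)|\le1+1/q$ for all $w\in\Gamma$. Clipping is $1$-Lipschitz and $|\zeta_{i,w}-\bar\zeta_{[i,w]}|\le1/q$, so $|\zeta_{i,w}-\xi_{[i,w]}|\le2/q$. Fourier inversion gives
\[
\|\mu_i\|_\infty\le m_i(\xi)+4/q.
\]
If $m_i(\xi)\le T^{-2}/2$, Lemma~\ref{lem:tests} therefore bounds the contribution of the block by $(1+O(T^{-1/3}))/(2T)$. By Lemma~\ref{lem:system}(b), the fraction of blocks with $m_i(\xi)>T^{-2}/2$ is at most $2T^2q^{-1/3}\le2T^{-2}$. These blocks add at most $10T^{-2}$ to the gain.
\end{proof}

\begin{lemma}\label{lem:equiv}
$G^0\sim_kG^\sigma$.
\end{lemma}

\begin{proof}
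\emph{Step 1: consistent shifts.} Call a set $F$ of slots \emph{even} if it meets every class in an even number of slots. Let $U(F)$ be the set of blocks that it meets. Define
\[
\partial F\in\Gamma^M,\quad(\partial F)_i=\sum_{w:(i,w)\in F}w,\qquad\text{and}\qquad\sigma(F)=\sum_{(i,w)\in F}\sigma_{i,w}.
\]
Suppose that $F$ is even and $|U(F)|\le K$. A class containing $j\ge2$ slots of $F$ contributes at least $j-1\ge j/2$ to the sum in Lemma~\ref{lem:system}(a). Hence $|F|\le\frac52|U(F)|$. A block $i\in U(F)$ with $(\partial F)_i=0$ contains at least three slots of $F$, so $|F|\ge3|U(F)|-2|\operatorname{supp}\partial F|$. Together,
\begin{equation}\label{eq:boundary}
|U(F)|\le4\,|\operatorname{supp}\partial F|.
\end{equation}

For a set $Z$ of at most $k+1$ blocks, let $\calE_Z$ consist of the even sets $F$ with $|U(F)|\le K/2$ and $\operatorname{supp}\partial F\subset Z$. The symmetric difference of two members meets at most $K$ blocks, and then at most $4|Z|\le K/2$ blocks by \eqref{eq:boundary}. Thus $\calE_Z$ is a vector space over $\bF_2$. By \eqref{eq:boundary} again, $\partial$ is injective on it. Call $p\in\Gamma^Z$ \emph{consistent} if
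\[
\sum_{i\in Z}(\partial F)_i\cdot p_i=\sigma(F)\qquad\text{for all }F\in\calE_Z.
\]
The empty assignment is consistent, and so is every restriction of a consistent assignment.

A consistent $p\in\Gamma^Z$ also extends to every $Z'\supset Z$ with $|Z'|\le k+1$. To see this, consider two linear functionals on subspaces of $\Gamma^{Z'}$: the pairing with $p$ on $\Gamma^Z$, and $\partial F\mapsto\sigma(F)$ on $\partial\calE_{Z'}$. They agree on the intersection of their domains, which is $\partial\calE_Z$. So they have a common linear extension to $\Gamma^{Z'}$, and it is the pairing with a consistent extension of $p$.

\emph{Step 2: shifts preserve weights.} For $p\in\Gamma^Z$, let $\theta_p$ permute the nodes of each block $i\in Z$ by $a\mapsto a+p_i$ and $s\mapsto s(\cdot+p_i)$. Expand \eqref{eq:program}. The terms involving a single block do not depend on $\sigma$ and are invariant under translations. For $i\ne i'$, the only weights between the two blocks join $\mu_i(a)$ to $\mu_{i'}(a')$, and the corresponding entry of $H$ is
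\[
\frac{q^3}{M}\sum_{w\ne0:\ \pi_w(i)=\pi_w(i')}\frac{(-1)^{\sigma_{i,w}+\sigma_{i',w}+w\cdot(a+a')}}{|[i,w]|}.
\]
Let $p$ be consistent and $i,i'\in Z$. For each $w$ in this sum, $\{(i,w),(i',w)\}\in\calE_Z$, so $w\cdot(p_i+p_{i'})=\sigma_{i,w}+\sigma_{i',w}$. Hence $\theta_p$ is an isomorphism from $G^0$ to $G^\sigma$ when both are restricted to the blocks in $Z$.

\emph{Step 3: colors.} We claim that, in every round, a tuple $v\in\Omega^k$ has the same color in $G^0$ as $\theta_pv$ has in $G^\sigma$, whenever $p$ is consistent on the set $Z$ of blocks met by $v$. Step 2 proves this for the initial colors. For the induction step, choose for each block $i$ a consistent extension $p^i$ of $p$ to $Z\cup\{i\}$. Sending each node $z$ of block $i$ to $z'=\theta_{p^i}z$ defines a bijection of $\Omega$. By the induction hypothesis, applied to restrictions of $p^i$, the tuples $v[j\leftarrow z]$ and $(\theta_pv)[j\leftarrow z']$ have equal colors for every $j$. So the aggregated multisets agree, which proves the claim.

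Finally, fix one consistent $p$ for each set $Z$ of at most $k$ blocks. The resulting map $v\mapsto\theta_pv$ is a color-preserving bijection of $\Omega^k$.
\end{proof}

Step 3 uses only that each $\theta_p$ permutes the nodes within blocks and preserves attributes and weights. It therefore still applies if we add nodes that move with existing ones, or nodes that all shifts fix, as long as Step 2 remains true. Fixed nodes may be assigned to block $1$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:centered}]
Take $T=L-C_1\ln L$ with a large absolute constant $C_1$. The two programs then have at most $ke^L=N$ variables. Pad them to exactly $N$ with variables in $[-1,1]$ that do not occur in the gain. Lemmas~\ref{lem:gap} and~\ref{lem:equiv} give
\[
\alpha_k(\calC_N)\ge2T\big(1-O(T^{-1/3})\big)=2L-O(L^{2/3}).
\]
When $\ln(N/k)<L_0$, the bound $\alpha_k(\calC_N)=\Omega(\ln(2N/k))$ follows from $\alpha_k\ge1$.
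\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noncentered}]
Fix a constant $T$ for which $\val(G^\sigma)<1/2$. Add to both programs a variable $x_0\in[0,1]$ and the constraints $\pm x_j\le x_0$ for all other variables $x_j$. Subtract $x_0^2/2$ from the gain. By homogeneity, the value becomes $\max(0,\val-1/2)$, which is $0$ for $G^\sigma$ and at least $1/2$ for $G^0$. Equivalence is preserved, since we may let the shifts fix $x_0$ and move the two constraints of $x_j$ with $x_j$.
\end{proof}

\section{Proofs for Section~\ref{sec:binary}}\label{sec:pf-binary}

\begin{proof}[Proof of Proposition~\ref{prop:mp}]
The lower bound is the example in Section~\ref{sec:binary}, with an isolated variable added if $N$ is odd. For the upper bound, a message-passing GNN computes $\omega=\sum_{i<j}|Q_{ij}|+\sum_j|c_j|$, and $\val\le\omega$. Homogenize the gain with one more sign variable, so that its coefficients become edge weights of $K_{N+1}$. The edges split into at most $N+1$ matchings, and one of them has absolute weight at least $\omega/(N+1)$. Choose the signs optimally on each of its edges. Then flip each matched pair and each unmatched variable independently at random. All other edges contribute zero in expectation, so $\val\ge\omega/(N+1)$.
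\end{proof}

Let $G\in\calB_N$. Admissibility now means that all rows of $Y$ have norm at most one. Write $H=H_+-H_-$ for the positive and negative parts of $H$, and $\|\cdot\|_*$ for the nuclear norm. The next lemma uses Krivine's rounding \cite{krivine}.

\begin{lemma}\label{lem:nuclear}
For $G\in\calB_N$, we have $\tr H_-=\tr H_+\le\pi\val(G)$.
\end{lemma}

\begin{proof}
The equality holds because $\tr H=0$. Let $R$ be the projector onto the positive eigenspaces of $H$, with its diagonal set to zero. Then $\|R\|\le1$ and $\tr(HR)=\tr H_+$. Entrywise powers of $R$ also have operator norm at most one. So the matrix with entries $\sin(R_{ij}/2)$ has norm at most $\sinh(1/2)<1$, and adding $\Id$ to it gives a covariance matrix with unit diagonal. The signs $x$ of a centered Gaussian vector with this covariance satisfy $\bE x=0$ and $\bE x_ix_j=\frac2\pi\arcsin\sin(R_{ij}/2)=R_{ij}/\pi$ for $i\ne j$. Their expected gain is $\tr H_+/\pi$.
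\end{proof}

The following lemma is responsible for the factor two between Theorems~\ref{thm:centered} and~\ref{thm:binary}.

\begin{lemma}\label{lem:soft}
Let $Y\in\bR^{N\times N}$ have rows of norm at most one. Let $t,\theta>0$ and $p=e^{-t^2/2}$. Let $\Delta(\xi)$ be the difference between $Y\xi$ and its coordinatewise clipping to $[-t,t]$. Then there is a symmetric probability measure $\nu$ with
\[
\frac{d\nu}{d\gamma}\le e^{\theta Np},\qquad\bE_\nu[\xi\xi^\top]\preceq\Id,\qquad\bE_\nu[\Delta\Delta^\top]\preceq\frac p\theta\,\Id.
\]
\end{lemma}

\begin{proof}
Let $\phi(s)=\frac12\max(|s|-t,0)^2$. This function is even and convex, and $\Delta_i=\phi'((Y\xi)_i)$. For $h\in\bR^N$, put
\[
\Psi(h)=\int\exp\Big(-\theta\sum_i\phi\big((Y\xi)_i+h_i\big)\Big)\,d\gamma(\xi).
\]
Let $d\nu/d\gamma$ be the integrand at $h=0$, divided by $\Psi(0)$. We have
\[
\bE_\gamma\,\phi((Y\xi)_i)\le\int_0^\infty s\,e^{-(t+s)^2/2}\,ds\le p.
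\]
Jensen's inequality gives $\Psi(0)\ge e^{-\theta Np}$, which proves the first bound.

The superlevel sets of $d\nu/d\gamma$ are symmetric and convex. Integrating the Khatri--\v Sid\'ak inequality over them shows that $\nu(S)\ge\gamma(S)$ for every symmetric slab $S$. This proves the second bound. It also gives $p_i:=\nu(|(Y\xi)_i|>t)\le p$.

The integrand of $\Psi$, multiplied by the Gaussian density, is jointly log-concave in $(\xi,h)$. By Pr\'ekopa's theorem \cite{prekopa}, marginals of log-concave functions are log-concave, so $\ln\Psi$ is concave. We may differentiate twice under the integral at $h=0$, because $\phi'$ is Lipschitz and $|(Y\xi)_i|\ne t$ almost surely. Since $\bE_\nu\Delta=0$ by symmetry, we obtain
\[
0\succeq\nabla^2\ln\Psi(0)=\theta^2\,\bE_\nu[\Delta\Delta^\top]-\theta\diag(p_1,\dots,p_N).
\]
This is the third bound.
\end{proof}

\begin{lemma}\label{lem:round-binary}
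Let $Y$ be admissible for $G\in\calB_N$, and let $L'=\ln(N/\ell)$ be sufficiently large. Then $\Lambda_\ell(Y^\top HY)\le(L'+O(\ln L'))\val(G)$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:round}, we may assume that $Z=Y^\top HY$ satisfies \eqref{eq:flat} with $\tau>0$. Put $\epsilon=1/L'$ and $j=\lceil\epsilon\ell\rceil$.

\emph{Step 1: removing the large singular values of $HY$.} Write $HY=US$ with $U$ orthogonal and $S\succeq0$. The matrix $(Y+U)/2$ is admissible, and
\[
\tilde Z:=(Y+U)^\top H(Y+U)=Z+2S+U^\top HU\succeq2S-U^\top H_-U.
\]
Let $E$ project onto eigenvectors of $\tilde Z$ for its $N-j+1$ smallest eigenvalues. By Lemmas~\ref{lem:round} and~\ref{lem:nuclear},
\[
2\tr(ES)\le\Lambda_j(\tilde Z)+\tr H_-\le\big(16\ln(32N/j)+\pi\big)\val(G)=O(L')\val(G).
\]
Let $E_1$ project onto eigenvectors of $S$ for its $N-j+1$ smallest eigenvalues, and put $Y_1=YE_1$. Then $Y_1$ is admissible. By Ky Fan's minimum principle,
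\[
\|HY_1\|_*=\tr(E_1S)\le\tr(ES)=O(L')\val(G).
\]
The matrix $Z_1=Y_1^\top HY_1=E_1ZE_1$ satisfies $0\preceq Z_1\preceq\tau\,\Id$ and $\tr Z_1\ge\Lambda-(j-1)\tau\ge(1-\epsilon)\Lambda$.

\emph{Step 2: clipping.} Apply Lemma~\ref{lem:soft} to $Y_1$ with $p=\epsilon^2\sqrt{\ell/N}$ and $\theta=p/\epsilon^2$. Then
\[
t^2=L'+4\ln L',\qquad\theta Np=\epsilon^2\ell,\qquad\bE_\nu[\Delta\Delta^\top]\preceq\epsilon^2\,\Id.
\]
By the Cauchy--Schwarz inequality, $\bE_\nu[\xi\Delta^\top]$ has operator norm at most $\epsilon$. By Lemma~\ref{lem:tilt}, $\bE_\nu[\xi^\top Z_1\xi]\ge(1-\epsilon)^2\Lambda-\epsilon\ell\tau\ge(1-3\epsilon)\Lambda$. The point $(Y_1\xi-\Delta)/t$ lies in $[-1,1]^N$ and has mean zero. Therefore
\begin{align*}
t^2\val(G)&\ge\bE_\nu[\xi^\top Z_1\xi]-2\,\bE_\nu[\Delta^\top HY_1\xi]+\bE_\nu[\Delta^\top H\Delta]\\
&\ge(1-3\epsilon)\Lambda-2\epsilon\|HY_1\|_*-\epsilon^2\tr H_-\\
&\ge(1-3\epsilon)\Lambda-O(1)\val(G).
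\end{align*}
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
The upper bound $L+O(\ln L)$ follows from Lemmas~\ref{lem:reduce} and~\ref{lem:round-binary} with $\ell=k-1$.

For the lower bound, start from the programs $G^0$ and $G^\sigma$ of Appendix~\ref{sec:lower}. By \eqref{eq:program}, the matrix $H$ of either one satisfies
\[
\sum_z|H_{zz}|\le q+q^3\big(|S|+q|S|+q^2\big)\le3q^8e^T.
\]
Let $J=\lceil3q^8e^TT^2\rceil$. Replace each variable by the average of $J$ new variables, and delete all square terms from the resulting form. This gives two binary QPs with at most $k\,T^{O(1)}e^{2T}$ variables. The averages range over the whole original box, and the deleted terms have total absolute value at most $\sum_z|H_{zz}|/J\le T^{-2}$ on the new box. So each value changes by at most $T^{-2}$. The proof of Lemma~\ref{lem:equiv} still applies, with the shifts preserving the index of each copy.

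Take $T=(L-C_1\ln L)/2$ with a large absolute constant $C_1$, and pad to exactly $N$ variables. Lemma~\ref{lem:gap} gives
\[
\alpha_k(\calB_N)\ge2T\big(1-O(T^{-1/3})\big)=L-O(L^{2/3}).
\]
For $\ln(N/k)<L_0$, the last assertion of the theorem follows from $1\le\alpha_k(\calB_N)\le\alpha_k(\calC_N)$.
\end{proof}

\end{document}
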